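# Layered reinsurance for any number of risks under dependence uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer reinsures each of $n$ lines separately, under a budget, in order to minimize the worst-case Value-at-Risk (VaR) over all dependence structures with given marginals. One layer per line is known to be optimal for two lines. For more lines, the known solutions require convex or concave contracts, or mutually exclusive tails. We allow any number of lines and all incentive-compatible contracts.

For arbitrary integrable marginals and expected value premiums, any programme can be replaced by one with at most $k$ layers per line that costs no more and multiplies the worst-case probability of exceeding a given capital by at most $1+1/k$. The order $1/k$ is sharp already for four lines, so no fixed number of layers is always optimal. For all premium principles preserving the stop-loss order, we obtain the factors $2$ for one layer and $1+O(k^{-1}\log k)$ for $k$ layers.

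We then find the form of an exact optimum, for every budget, in two cases. For tails with decreasing hazard rates and concave distortion premiums with tail elasticity at most $1/2$, one layer per line is optimal and the value has a finite-dimensional formula. For log-concave densities and expected value premiums, stop-loss contracts are optimal apart from one extra layer on one line. An example shows that decreasing densities alone do not make single layers optimal.

**Keywords:** Optimal reinsurance; Dependence uncertainty; Value-at-Risk; Layer contracts; Joint mixability.

## 1 Introduction

Since Borch (1960) and Arrow (1963), a main aim of reinsurance theory has been to explain when simple contracts are optimal. For a single risk measured by VaR, a limited stop-loss contract, or *layer*, is optimal under any premium principle that preserves the stop-loss order (Chi and Tan, 2013).

For an insurer with several lines, the marginal distributions are usually much better known than the dependence. Cheung *et al.* (2014) minimize the worst case of a convex risk measure and obtain stop-loss contracts. Their worst case is comonotonic, which is no longer so for VaR. Fadina *et al.* (2025) formulate the VaR problem with a budget. They prove that one layer per line is optimal for two lines, or under a mutual exclusivity condition on the tails. Otherwise they assume concave or convex tail distributions and admit only concave or convex contracts. Boonen *et al.* (2025) impose restrictions of the same kind in a model with several cedents.

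The restrictions come from the method. For three or more risks, the worst-case VaR has no general formula, and the convolution bound of Blanchet *et al.* (2025) is known to be exact mainly for monotone densities. A layer puts an atom inside the retained distribution and destroys this monotonicity. The restricted classes therefore exclude the very contracts that are optimal for one and two lines.

This paper asks whether layers are still the right contracts when these restrictions are removed. The answer has three parts.

First, layers are always nearly optimal, with a loss that depends on neither the number of lines nor the marginals (Theorem 1). Under expected value premiums, the largest relative increase in exceedance probability caused by using $k$ layers is of exact order $1/k$ (Theorems 1 and 2).

Second, layers are exactly optimal for two large classes of losses. Theorem 3 covers decreasing hazard rates, including Pareto tails, under concave distortion premiums with tail elasticity at most $1/2$. Theorem 4 covers log-concave densities under expected value premiums.

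Third, the two-line theorem does not extend in general, even to marginals with decreasing densities (Example 1).

Several tools are borrowed. Theorem 1 combines the duality of Kellerer (1984) with Shapley–Folkman rounding (Starr, 1969), geometric rounding as used in approximation schemes (Lawler, 1979), and the single-crossing comparison of Chi and Tan (2013). Its factor $2$ adapts the knapsack cover argument of Carr *et al.* (2000). Theorem 3 uses the joint mixability theorem of Wang and Wang (2016) and a pairing of extreme quantiles modelled on Jakobsons *et al.* (2016).

Section 2 describes the model. Section 3 treats arbitrary marginals, and Sections 4 and 5 treat heavy and light tails. Section 6 gives the example and Section 7 concludes. All proofs are in the Appendix.

## 2 Model description and notation

The losses $X_1,\dots,X_n$ are non-negative and integrable, with distribution functions $F_i$ and survival functions $S_i=1-F_i$. Let $\mathcal E_n(\mathbf F)$ be the set of random vectors with these marginals. "Increasing" and "decreasing" are meant in the weak sense.

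The admissible ceded loss functions are
$$\mathcal D=\{f: f(0)=0,\ 0\le f(y)-f(x)\le y-x\text{ for }0\le x\le y\}.$$
The retained loss function is $R_f(x)=x-f(x)$. A *programme* is a vector $\mathbf f\in\mathcal D^n$. A *layer* is $l_{a,b}(x)=\min(x,b)-\min(x,a)$ with $0\le a\le b\le\infty$. We write $\mathcal L_k$ for the set of sums of at most $k$ layers over non-overlapping intervals.

The stop-loss order $Y\le_{\rm sl}Z$ means that $\mathbb E(Y-d)_+\le\mathbb E(Z-d)_+$ for all $d$. Throughout, the premium principles $\pi_i$ take values in $[0,\infty]$ and preserve this order. *Expected value premiums* are $\pi_i(Y)=\lambda_i\mathbb EY$ with $\lambda_i\ge1$. For a budget $P>0$, let
$$\mathcal D^n(P)=\Big\{\mathbf f\in\mathcal D^n:\sum_i\pi_i(f_i(X_i))\le P\Big\}.$$

For $s\ge0$ and $\alpha\in(0,1)$, with $\mathrm{VaR}_\alpha$ the left quantile, put
$$\Phi(\mathbf f,s)=\sup_{\mathcal E_n(\mathbf F)}\mathbb P\Big(\sum_iR_{f_i}(X_i)>s\Big),\qquad W_\alpha(\mathbf f)=\sup_{\mathcal E_n(\mathbf F)}\mathrm{VaR}_\alpha\Big(\sum_iR_{f_i}(X_i)\Big).$$
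Then
$$W_\alpha(\mathbf f)\le s\iff\Phi(\mathbf f,s)\le1-\alpha.\tag{1}$$
The problem of Fadina *et al.* (2025) is
$$v(\alpha)=\inf_{\mathbf f\in\mathcal D^n(P)}\Big\{W_\alpha(\mathbf f)+\sum_i\pi_i(f_i(X_i))\Big\}.\tag{2}$$
Let $v_k(\alpha)$ be the same infimum over $\mathcal D^n(P)\cap\mathcal L_k^n$.

We also describe a contract by the amount ceded before the retention passes $y$:
$$h_f(y)=\sup\{x\ge0:R_f(x)\le y\}-y.$$
The map $f\mapsto h_f$ is a bijection from $\mathcal D$ onto the increasing right-continuous functions $h:[0,\infty)\to[0,\infty]$. Its inverse is given by $R_f(x)=\inf\{y\ge0:y+h(y)\ge x\}$. If $X$ has survival function $S$, then
$$\mathbb P(R_f(X)>y)=S(y+h_f(y)),\qquad S(\infty)=0.\tag{3}$$
Moreover, $f\in\mathcal L_k$ exactly when $h_f$ is a step function with at most $k$ jumps, where $h_f(0)>0$ counts as a jump.

## 3 Layered reinsurance under arbitrary marginals

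Our first result needs no further assumption on the marginals.

**Theorem 1.** *Let the premiums, the integer $k$ and the number $\rho$ satisfy one of the following conditions.*

*(i) The premiums are expected value premiums, $k\ge1$ and $\rho=1+1/k$.*

*(ii) The premiums preserve the stop-loss order, $k=1$ and $\rho=2$.*

*(iii) The premiums preserve the stop-loss order and, for some integer $m\ge4$, $k\ge(m+2)(1+\log m)$ and $\rho=m/(m-3)$.*

*Then for every $\mathbf f\in\mathcal D^n$ and $s\ge0$ there is $\tilde{\mathbf f}\in\mathcal L_k^n$ such that*
$$\pi_i(\tilde f_i(X_i))\le\pi_i(f_i(X_i))\ \text{ for all }i,\qquad\Phi(\tilde{\mathbf f},s)\le\rho\,\Phi(\mathbf f,s).$$
*Consequently, for every budget and every $\alpha\in(0,1)$,*
$$v(\alpha)\le v_k(\alpha)\le v\Big(1-\frac{1-\alpha}{\rho}\Big).\tag{4}$$

For example, under expected value premiums the optimal value with four layers per line at level 99.5% is at most the unrestricted optimal value at level 99.6%. The proof shows why $n$ does not appear in (4): the approximation errors of the individual lines do not add up.

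The rate in (i) cannot be improved.

**Theorem 2.** *For every $k\ge1$ there are four finitely supported marginals, expected value premiums, a budget and a level $\alpha$ such that*
$$v_k(\alpha)>v\Big(1-\frac{1-\alpha}{\rho}\Big),\qquad\rho=1+\frac1{2000k}.$$
*In particular, no programme with at most $k$ layers per line is optimal for (2).*

The constant 2000 has not been optimized. The reason for the gap is that a contract can place the retained losses on a lattice. Any total that exceeds the capital must then exceed it by a whole lattice step, so fewer such outcomes can be formed from the given marginals. A contract with few layers cannot make this alignment.

## 4 Optimal reinsurance under heavy tails

For $u\ge0$ and $0<w\le1-u$, let
$$\mathrm{RVaR}_{u,w}(Y)=\frac1w\int_u^{u+w}\mathrm{VaR}_{1-t}(Y)\,dt.$$
Let $\Delta_\alpha$ be the set of $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_n)$ with $\gamma_0>0$, $\gamma_i\ge0$ and $\sum_{i=0}^n\gamma_i=1-\alpha$. Write $Y_i=R_{f_i}(X_i)$. The convolution bound (Blanchet *et al.*, 2025, Theorem 2) states that, for all marginals,
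$$W_\alpha(\mathbf f)\le\inf_{\boldsymbol\gamma\in\Delta_\alpha}\sum_i\mathrm{RVaR}_{\gamma_i,\gamma_0}(Y_i).\tag{5}$$

We need a lower bound of the same form that allows atoms. For $u+w<1$, let $T$ be uniform on $(u,u+w)$ and let $a=\mathrm{VaR}_{1-u-w}(Y)$. Define $\underline{\mathrm{RVaR}}_{u,w}(Y)$ as the supremum of $a+\mathbb EZ$ over all $Z\ge0$ such that the distribution function of $Z$ is concave on $[0,\infty)$ and $a+Z$ is stochastically smaller than $\mathrm{VaR}_{1-T}(Y)$.

**Proposition 1.** *If the quantile function of each $Y_i$ is continuous on $[\alpha,1)$, then*
$$W_\alpha(\mathbf f)\ge\inf_{\boldsymbol\gamma\in\Delta_\alpha}\sum_i\underline{\mathrm{RVaR}}_{\gamma_i,\gamma_0}(Y_i).$$

For a given programme the two bounds may differ. Under the next conditions, the lower bound for any programme is at least the upper bound for a single-layer programme that costs no more, up to an arbitrarily small error.

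**(A)** For each $i$, $S_i(F_i^{-1}(\alpha))=1-\alpha$, and $S_i$ is positive and log-convex on $[F_i^{-1}(\alpha),\infty)$.

**(B)** For each $i$, $\pi_i(Y)=\int_0^\infty g_i(\mathbb P(Y>y))\,dy$. Here $g_i$ is increasing and concave, $g_i(0)=0<g_i(1)$, and $g_i(t)/\sqrt t$ is decreasing on $(0,1-\alpha]$.

Condition (A) says that the hazard rate decreases in the tail. It holds for Pareto and exponential losses, for Weibull losses with shape at most one, and for lognormal losses when $\alpha$ is large enough.

Condition (B) says that the price of a remote layer has elasticity at most $1/2$ in the probability of reaching it. It holds for the proportional hazards premiums $g(t)=\lambda t^r$ of Wang (1995) with $0<r\le1/2$. It also holds for $g(t)=\lambda t+c\mathbf 1_{\{t>0\}}$, an expected value premium plus a charge per unit of cover, when $c\ge\lambda(1-\alpha)$.

**Theorem 3.** *Under (A) and (B), for every $n$ and every budget, problem (2) has a solution with one layer per line. Moreover,*
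$$v(\alpha)=\inf_{\mathbf a,\mathbf b}\ \inf_{\boldsymbol\gamma\in\Delta_\alpha}\sum_{i=1}^n\Big\{\mathrm{RVaR}_{\gamma_i,\gamma_0}\big(X_i-l_{a_i,b_i}(X_i)\big)+\pi_i\big(l_{a_i,b_i}(X_i)\big)\Big\},\tag{6}$$
*where the outer infimum is over the layers that satisfy the budget.*

Formula (6) is the one that Fadina *et al.* (2025, Theorem 1(i)) prove for two lines or mutually exclusive tails.

## 5 Optimal reinsurance under light tails

For log-concave densities the form of the optimum can be found without evaluating $W_\alpha$. This class contains the exponential, uniform and truncated normal distributions, and the gamma and Weibull distributions with shape at least one.

**Theorem 4.** *Suppose that each $X_i$ has a log-concave density on $(0,\infty)$ and possibly an atom at zero, and that the premiums are expected value premiums. For every $n$, $\alpha$ and budget, problem (2) has a solution such that, for one index $j$,*
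$$f_i=l_{d_i,\infty}\quad(i\ne j),\qquad f_j=l_{a,b}+l_{d_j,\infty},\tag{7}$$
*where $d_i\in[0,\infty]$ and $a\le b\le d_j$.*

The value $d_i=\infty$ means that no stop-loss cover is bought. For two exponential lines and a sufficient budget, the solutions in Fadina *et al.* (2025, Example 1) place a limit on at most one line, apart from ties. Theorem 4 explains this pattern: for log-concave losses, the whole programme needs only one limited layer, however many lines there are.

## 6 An example

The standard assumption in this literature is that the marginal distribution functions are concave in the tail. It does not suffice for single layers to be optimal.

**Example 1.** Let $\eta=1/20$, $d=1/4000$, $\varepsilon=d/10$ and $0<q\le1/6$. Lines $1,\dots,5$ have density $q$ on $(0,1+d)$. Line 6 has density
$$q\varepsilon\big(\mathbf 1_{(0,3/2)}+\eta^{-1}\mathbf 1_{(0,\eta)}\big).$$
The remaining mass of each line is at zero. Take expected value premiums with $\lambda_1=\dots=\lambda_5=1/d$ and $\lambda_6=2$, and let
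$$P=2q\Big(\frac{5d}4+\frac\varepsilon5\Big),\qquad1-\alpha=q\Big(\frac52+\frac{5d}2+\frac{3\varepsilon}4\Big).$$
Every $F_i$ is concave on $[0,\infty)$ and has a continuous quantile function.

**Proposition 2.** *In Example 1, $v(\alpha)<v_1(\alpha)$ for all sufficiently small $q$. In particular, formula (6) fails.*

The better programme caps each retention at the capital, so that two claims are needed to exceed it. It also cedes the small claims of line 6, which could otherwise serve as the second claim.

## 7 Conclusion

Under worst-case VaR, the exact optimality of single layers is lost when the number of lines grows, but their approximate optimality is not. With expected value premiums, the relative increase in exceedance probability caused by using $k$ layers is at most $1/k$, and this order is sharp. Exact optimality returns under the heavy-tail and pricing conditions of Theorem 3. It also returns, with one extra layer, for log-concave losses under expected value premiums.

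Three questions are not settled here. We do not know whether the logarithm in Theorem 1(iii) is necessary, or whether Theorem 3 holds for every budget when (B) is replaced by expected value premiums. We have also not treated Range-Value-at-Risk as the objective.

## 8 Appendix

### 8.1 Proofs in Section 3

We begin with four lemmas.

**Lemma 1.** *Under pointwise convergence, $\mathcal D$ and $\mathcal L_k$ are sequentially compact, and $f\mapsto\mathbb E(f(X_i)-d)_+$ is continuous. The function $\Phi$ is lower semicontinuous in $(\mathbf f,s)$, and $W_\alpha$ is lower semicontinuous.*

*Proof.* Use the Arzelà–Ascoli theorem for $\mathcal D$, convergence of the endpoints in $[0,\infty]$ for $\mathcal L_k$, and dominated convergence for the expectations. For a fixed coupling, the probability defining $\Phi$ is lower semicontinuous by Fatou's lemma. The same is then true of the supremum. The last claim follows from (1). ∎

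Call non-negative functions $\chi_1,\dots,\chi_n$ a *certificate of height $c>0$ for $s$* if $\sum_i\chi_i(y_i)\ge c$ whenever $\sum_iy_i>s$. In that case Markov's inequality gives
$$\Phi(\mathbf f,s)\le c^{-1}\sum_i\mathbb E\chi_i(R_{f_i}(X_i)).\tag{8}$$
A *staircase* is an increasing left-continuous function with finitely many values.

**Lemma 2.** *Let $Y_i=R_{f_i}(X_i)$ and $\Phi(\mathbf f,s)<p<1$. There are staircases $\psi_i:[0,\infty)\to[0,1]$ with $\psi_i(0)=0$ that form a certificate of height 1 for $s$ and satisfy $\sum_i\mathbb E\psi_i(Y_i)<p$.*

*Proof.* By Kellerer (1984), the supremum over couplings of the expectation of a bounded Borel function equals the infimum of $\sum_i\mathbb Eu_i(Y_i)$ over integrable $u_i$ whose sum dominates that function. Choose $u_i$ with
$$\sum_iu_i(y_i)\ge\mathbf 1_{\{\sum_iy_i>s\}},\qquad V=\sum_i\mathbb Eu_i(Y_i)<p.$$
Each $u_i$ is bounded below. Replacing $u_i(y)$ by $\inf_{z\ge y}u_i(z)$ preserves both properties, so we may take $u_i$ increasing.

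Put $c=\sum_iu_i(0)\in[0,V]$. The functions $\min\{1,(u_i-u_i(0))/(1-c)\}$ form a certificate of height 1. Their total expectation is at most $(V-c)/(1-c)\le V$. Taking left limits at $y>0$ preserves the certificate, because the inequality $\sum_iy_i>s$ is strict. Finally, round the values up to multiples of $1/N$ for a large integer $N$. ∎

Note that $\psi_i(y)=1$ for $y>s$.

**Lemma 3.** *Let $\psi_i$ be a staircase on $[b_i,c_i]$, with greatest convex minorant $\check\psi_i$. There are points $\mathbf b=\mathbf z^0\le\dots\le\mathbf z^N=\mathbf c$, each differing from the previous one in a single coordinate, and numbers $\theta_t\ge0$, such that*
$$\check\psi_i(y)\ge\ell_i^t(y):=\psi_i(z_i^t)+\theta_t(y-z_i^t)\qquad\text{for all }i,\ t\text{ and }y\in[b_i,c_i].$$
*In particular, for any set $A$ of indices,*
$$\sum_{i\in A}y_i\ge\sum_{i\in A}z_i^t\ \Longrightarrow\ \sum_{i\in A}\check\psi_i(y_i)\ge\sum_{i\in A}\ell_i^t(y_i)\ge\sum_{i\in A}\psi_i(z_i^t).\tag{9}$$

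*Proof.* Each $\check\psi_i$ is increasing and piecewise linear, and it equals $\psi_i$ at its vertices. List the edges of all $n$ graphs in order of increasing slope. At step $t$, move the corresponding coordinate across the $t$-th edge, and let $\theta_t$ be the slope of that edge. Put $\theta_0=0$. On every line, the edges to the left of $z_i^t$ have slope at most $\theta_t$, and those to the right have slope at least $\theta_t$. Hence $\ell_i^t$ supports $\check\psi_i$. ∎

**Lemma 4.** *Let $f\in\mathcal D$, $Y=R_f(X)$ and $0\le y_1<\dots<y_k<y_{k+1}=\infty$. There is $\tilde f\in\mathcal L_k$, with $\tilde Y=R_{\tilde f}(X)$, such that:*

*(a) $Y\le_{\rm sl}\tilde Y$ and $\tilde f(X)\le_{\rm sl}f(X)$;*

*(b) $\mathbb E\chi(\tilde Y)\le\mathbb E\chi(Y)$ for every increasing $\chi$ that vanishes on $[0,y_1]$ and is affine on each $(y_j,y_{j+1}]$.*

*Proof.* Let $h=h_f$. By continuity there is $c_j\in[h(y_j),h(y_{j+1}-)]$ with
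$$\int_{y_j}^{y_{j+1}}S(y+c_j)\,dy=\int_{y_j}^{y_{j+1}}S(y+h(y))\,dy.$$
Let $h_{\tilde f}$ be $0$ on $[0,y_1)$ and $c_j$ on $[y_j,y_{j+1})$. Then $\tilde f\in\mathcal L_k$.

Let $G$ and $\tilde G$ be the survival functions of $Y$ and $\tilde Y$. By (3), $\tilde G\ge G$ on $[0,y_1)$. On each later cell, $\tilde G-G$ is first non-positive and then non-negative, and its integral is zero. Hence $Y\le_{\rm sl}\tilde Y$. Equivalently,
$$\int_u^1R_f(F^{-1}(t))\,dt\le\int_u^1R_{\tilde f}(F^{-1}(t))\,dt\quad\text{for all }u.$$
Subtracting both sides from $\int_u^1F^{-1}(t)\,dt$ completes (a).

For (b), $\mathbb E\chi(Y)$ is a non-negative combination of the numbers $G(y_j)$ and $\int_{y_j}^{y_{j+1}}G$. Passing to $\tilde G$ does not increase the former and preserves the latter. ∎

**Proof of Theorem 1.** If $\Phi(\mathbf f,s)=1$, take $\tilde{\mathbf f}=0$. Otherwise fix $p\in(\Phi(\mathbf f,s),1)$ and take $\psi_i$ from Lemma 2.

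*Case (i).* Put $\varepsilon=1/(k+1)$ and consider one line, dropping its index. Let $y_0=0$ and $y_j=\max\{y:\psi(y)\le j\varepsilon\}$ for $1\le j\le k$. Define the bands $B_1=[0,y_1]$ and $B_j=(y_{j-1},y_j]$ for $j\ge2$.

On the closure of a non-empty band, let $\psi^j$ equal $\psi$, except that for $j\ge2$ its value at $y_{j-1}$ is raised to $\psi(y_{j-1}+)$. The oscillation of $\psi^j$ is at most $\varepsilon$. Define $\chi=\check\psi^j$ on $B_j$ and $\chi=k\varepsilon$ on $(y_k,\infty)$. Then $0\le\chi\le\psi$.

We claim that $(\chi_i)$ is a certificate of height $k\varepsilon=1-\varepsilon$. Take a point $\mathbf x$ with $\sum_ix_i>s$. If some $x_i$ lies above all the bands of its line, the claim is immediate. Otherwise apply Lemma 3 to the functions $\psi_i^{j_i}$ on the closures of the bands containing the $x_i$. Let $t$ be the first index with $\sum_iz_i^t>s$. The staircases sum to at least 1 at $\mathbf z^t$. If $t\ge1$, they sum to at least $1-\varepsilon$ at $\mathbf z^{t-1}$, since only one coordinate changes. Applying (9) at $\mathbf z^{\max(t-1,0)}$ proves the claim.

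Next we modify the retention $R$ of each line. Suppose that the interval $I=R^{-1}(B_j)$ is non-empty, with endpoints $x'\le x''\le\infty$. For $x\in I$, the value $R(x)$ lies in
$$[\,R(x'')-(x''-x),\ R(x')+(x-x')\,],$$
where the left end is $-\infty$ if $x''=\infty$. For $c\in[y_{j-1},y_j]$, let $R_c(x)$ be the point of this interval nearest to $c$.

The function $R_c$ agrees with $R$ at the finite endpoints of $I$. It has slope 1 except on one flat piece, and $R_c(x)$ lies between $c$ and $R(x)$. In particular, $R_{y_{j-1}}\le R\le R_{y_j}$ on $I$. By continuity we can choose $c$ with
$$\mathbb E[R(X)-R_c(X);X\in I]=0.$$
Let $\theta$ be a subgradient of $\check\psi^j$ at $c$. Since $\chi\le\check\psi^j$ on the closure of $B_j$, convexity gives
$$\chi(R)-\chi(R_c)\ge\theta(R-R_c)\quad\text{on }I.$$
Replacing $R$ by $R_c$ on $I$ therefore preserves the mean and does not increase the expectation of $\chi$.

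Do this for every band. On $\{R>y_k\}$, continue with slope 1; this raises the retention and leaves $\chi$ unchanged. We obtain $\tilde{\mathbf f}\in\mathcal L_k^n$ with $\mathbb E\tilde f_i(X_i)\le\mathbb Ef_i(X_i)$. By (8),
$$\Phi(\tilde{\mathbf f},s)\le\frac p{k\varepsilon}=\Big(1+\frac1k\Big)p.$$

*Case (ii).* Let $a_i=\mathrm{VaR}_{1-p}(Y_i)$. Since $\mathbb P(Y_i\ge a_i)\ge p$, we have $\sum_i\psi_i(a_i)<1$, and so $\sum_ia_i\le s$. Fix $s'>s$ and put $L=s'-\sum_ia_i>0$. With $U$ uniform on $(0,1)$, let
$$Z_i=\min\{\mathrm{VaR}_{1-pU}(Y_i),\,a_i+L\}.$$
Apply Lemma 3 on the intervals $[a_i,a_i+L]$. By Jensen's inequality,
$$\sum_i\check\psi_i(\mathbb EZ_i)\le\sum_i\mathbb E\psi_i(Z_i)\le p^{-1}\sum_i\mathbb E\psi_i(Y_i)<1.$$

Let $t$ be the last index with $\sum_iz_i^t\le\sum_i\mathbb EZ_i$. By (9), $\sum_i\psi_i(z_i^t)<1$, so $\sum_iz_i^t\le s$. Each step has length at most $L$, and hence $\sum_i\mathbb EZ_i\le s+L$. The functions $\chi_i=l_{a_i,a_i+L}$ therefore satisfy
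$$\sum_i\mathbb E\chi_i(Y_i)=p\sum_i(\mathbb EZ_i-a_i)\le2pL.$$
They form a certificate of height $L$ for $s'$.

Apply Lemma 4 to line $i$ with the single point $y_1=a_i$. By (b), $\mathbb E(Y_i-a_i)_+$ does not increase. By (a), $\mathbb E(Y_i-a_i-L)_+$ does not decrease. Thus $\mathbb E\chi_i(\tilde Y_i)\le\mathbb E\chi_i(Y_i)$, and (8) gives $\Phi(\tilde{\mathbf f},s')\le2p$.

*Case (iii).* Put $\varepsilon=1/m$ and $c_i=\max\{y:\psi_i(y)\le\varepsilon\}$. Apply Lemma 3 on the intervals $[0,c_i]$. The sums $\Gamma_t=\sum_i\psi_i(z_i^t)$ start at 0 and increase by at most $\varepsilon$ per step. For $0\le r\le m$, let $t_r$ be the first index with $\Gamma_{t_r}\ge r\varepsilon$, if there is one. Define
$$\chi_i(y)=\begin{cases}\max_r\ell_i^{t_r}(y),&y\le c_i,\\ \varepsilon(1+\varepsilon)^j,&\varepsilon(1+\varepsilon)^j<\psi_i(y)\le\varepsilon(1+\varepsilon)^{j+1},\quad j\ge0.\end{cases}$$
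Then $\chi_i$ is increasing and $0\le\chi_i\le\psi_i$. It has at most $m+1$ affine pieces up to $c_i$. Since $\log(1+\varepsilon)\ge1/(m+1)$, it has at most $(m+1)\log m+1$ pieces above $c_i$. The total is at most $k$.

We claim that $(\chi_i)$ is a certificate of height $1-3\varepsilon$. Let $\sum_iy_i>s$ and $A=\{i:y_i\le c_i\}$. Let $t$ be the first index with $\sum_Az_i^t\ge\sum_Ay_i$. Then
$$\sum_{i\in A}\psi_i(z_i^t)+\sum_{i\notin A}\psi_i(y_i)\ge1.\tag{10}$$
For $i\notin A$ we have $\chi_i(y_i)\ge\max\{\varepsilon,\psi_i(y_i)/(1+\varepsilon)\}$. This proves the claim if $t=0$.

If $t\ge1$, take the largest $r\le m$ for which $t_r$ exists and $t_r<t$. By (9),
$$\sum_{i\in A}\chi_i(y_i)\ge\sum_{i\in A}\psi_i(z_i^{t_r}).$$
If $r=m$, then $\sum_i\chi_i(y_i)\ge\Gamma_{t_m}\ge1$, because $\chi_i(y_i)\ge\varepsilon\ge\psi_i(z_i^{t_m})$ outside $A$. If $r<m$, then $\Gamma_{t-1}<(r+1)\varepsilon$, so $\Gamma_t-\Gamma_{t_r}<2\varepsilon$. Each term of $\Gamma_t$ is increasing in $t$, and (10) gives
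$$\sum_i\chi_i(y_i)\ge\frac1{1+\varepsilon}-2\varepsilon\ge1-3\varepsilon.$$
This proves the claim. Apply Lemma 4 with the left endpoints of the pieces of $\chi_i$. Then (8) gives $\Phi(\tilde{\mathbf f},s)\le pm/(m-3)$.

*Passage to the limit.* Let $p\downarrow\Phi(\mathbf f,s)$, and in case (ii) also let $s'\downarrow s$. By Lemma 1, a subsequence of the programmes converges in $\mathcal L_k^n$, and the limit satisfies $\Phi(\tilde{\mathbf f},s)\le\rho\Phi(\mathbf f,s)$. The comparison of ceded means in case (i) passes to the limit, as does $\tilde f_i(X_i)\le_{\rm sl}f_i(X_i)$ in the other cases. This gives the premium inequalities. Taking $s=W_{1-(1-\alpha)/\rho}(\mathbf f)$ and using (1) yields (4). ∎

**Proof of Theorem 2.** Put $K=12k-1$, $M=18k$, $T=K(K+1)/2$ and $\delta=1/48$. For small $q>0$, define the marginals as follows, with all remaining mass at zero.

- $X_1$ takes each value $x_j=3j/2$, $1\le j\le K$, with probability $q$.
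- $X_2$ spreads mass $qK$ uniformly over $\{0,\dots,M-1\}$.
- $X_3$ spreads mass $qK$ uniformly over $\{1,\dots,M\}$.
- $X_4$ equals $M$ with probability $q\big(K-(T+k/4)/M\big)$.

Let $\lambda_1=2$, and let $P$ be the price of ceding $X_1/3$. Choose $q$ so small that $P<\delta/2$. Choose $\lambda_2,\lambda_3,\lambda_4$ so large that an affordable contract on any of these lines cedes at most $\delta/6$ at each possible loss. Set $1-\alpha=\rho q(K-1/144)$. Since $144K<2000k$, we have $1-\alpha<qK$.

If only $X_1/3$ is ceded, the total retention is integer valued with mean $2qKM-qk/4$. By Markov's inequality, it exceeds $2M-1$ with probability at most $q(K-1/144)$. Hence
$$v\big(1-(1-\alpha)/\rho\big)\le2M-1+P.\tag{11}$$

Now take an affordable programme in $\mathcal L_k^n$, and let $R$ be its retention on line 1. The budget gives $\sum_jR(x_j)\ge T$, so $R(x_K)\ge6k$. With $x_0=0$, it follows that $R$ is non-constant on at least $4k$ of the gaps $(x_{j-1},x_j)$. At most $2k$ gaps contain an endpoint of a layer. Thus $R$ increases by exactly $3/2$ across at least $2k$ gaps.

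Put $e_j=\lfloor R(x_j)+1-\delta\rfloor\in\{0,\dots,M\}$ and $\sigma_j=e_j-R(x_j)\in(-\delta,1-\delta]$. Across each of the gaps just found, $\sigma$ changes by $\pm1/2$, so it exceeds $1/2-\delta$ at one of the two ends. Each index belongs to at most two gaps, and $\sigma_0=0$. Therefore at least $k$ indices $j\ge1$ have $\sigma_j>1/2-\delta$, and
$$\sum_{j=1}^Ke_j\ge T+\frac k2-K\delta\ge T+\frac k4.$$

Construct a coupling as follows. Given $X_1=x_j$ with $j\ge1$, let $X_2$ be uniform on $\{0,\dots,M-1\}$ and put
$$X_3=M-\big((e_j+X_2)\bmod M\big).$$
Then $X_3$ is conditionally uniform on $\{1,\dots,M\}$. The sum $e_j+X_2+X_3$ equals $2M$ with conditional probability $e_j/M$, and equals $M$ otherwise. The second alternative has total probability $q\sum_j(1-e_j/M)\le\mathbb P(X_4=M)$, so we may arrange that $X_4=M$ whenever it occurs.

On $\{X_1>0\}$ the total retention is now at least $2M-(1-\delta)-\delta/2$. This event has probability $qK>1-\alpha$. Hence $v_k(\alpha)\ge2M-1+\delta/2$, which exceeds the bound in (11). The last assertion follows because $v$ is increasing. ∎

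### 8.2 Proofs in Section 4

We use the following case of Wang and Wang (2016, Theorem 3.2). If distributions have decreasing densities on $[0,L_i]$ and their means sum to at least $\max_iL_i$, then they can be coupled so that their sum is constant.

**Proof of Proposition 1.** Put $p=1-\alpha$, $r_i(t)=\mathrm{VaR}_{1-t}(Y_i)$ and $r_i(0)=r_i(0+)$. We first note the following fact.

(∗) *If $T_1,\dots,T_n$ are uniform on $(0,p)$ and $\sum_ir_i(T_i)\ge c>0$ almost surely, then $W_\alpha(\mathbf f)\ge c$.*

Indeed, $\min(r_i,c)$ is continuous on $[0,p]$ and right-continuous at $p$. Given $c'<c$, we therefore have $\sum_ir_i(\kappa T_i)>c'$ for some $\kappa>1$ close to 1. The vector $(r_i(\kappa T_i))_i$ can serve as the conditional law of $(Y_i)_i$ on an event of probability $\kappa p>p$. Now apply (1).

Fix $s>W_\alpha(\mathbf f)$ and $\varepsilon>0$ with $s-\varepsilon>W_\alpha(\mathbf f)$. Choose $\delta=p/N$ so that each $\min(r_i,s)$ varies by at most $\varepsilon/n$ on subintervals of $[0,p]$ of length $\delta$.

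We couple the $T_i$ piece by piece. The unused part of line $i$ is $(\gamma_i,\gamma_i+\gamma_0)$, starting from $\gamma_0=p$ and $\gamma_i=0$. Suppose that $\gamma_0>0$ and that, for some $i$,
$$r_i(\gamma_i)+\sum_{j\ne i}r_j(\gamma_j+\gamma_0)>s.\tag{12}$$
Couple the first cell of length $\delta$ in the unused part of line $i$ with the last such cell of every other line. On this piece the sum is at least $s-\varepsilon$. Increase $\gamma_i$ by $\delta$, decrease $\gamma_0$ by $\delta$, and repeat.

By (∗), the procedure cannot reach $\gamma_0=0$. It therefore stops at some $\boldsymbol\gamma\in\Delta_\alpha$ for which (12) fails for every $i$. Put $a_i=r_i(\gamma_i+\gamma_0)$ and $L=s-\sum_ia_i$. On the unused part of each line, $0\le r_i-a_i\le L$. Another application of (∗) shows that $L>0$.

Let $Z_i$ be any variables admitted in the definition of $\underline{\mathrm{RVaR}}_{\gamma_i,\gamma_0}(Y_i)$. They take values in $[0,L]$. Suppose that $\sum_i\mathbb EZ_i\ge L$. Spread any atom at zero uniformly over $[0,\min(L,\varepsilon/n)]$, apply the theorem of Wang and Wang, and undo the spreading. This gives a coupling with $\sum_iZ_i\ge L-\varepsilon$.

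By stochastic dominance, the unused parts can then be coupled with sum at least $s-\varepsilon$, contradicting (∗). Hence $\sum_i(a_i+\mathbb EZ_i)<s$. Take suprema over the $Z_i$ and let $s\downarrow W_\alpha(\mathbf f)$. ∎

**Proof of Theorem 3.** Consider one line and drop its index. Let $f\in\mathcal D$, $u\ge0$, $w>0$ and $u+w\le1-\alpha$. We show that some layer $l_{a,b}$ satisfies
$$\pi(l_{a,b}(X))\le\pi(f(X)),\qquad\mathrm{RVaR}_{u,w}(X-l_{a,b}(X))\le\underline{\mathrm{RVaR}}_{u,w}(R_f(X)).\tag{13}$$

By (A), $S$ is continuous, strictly decreasing and convex in the tail. Let $\phi=-S'$ be its decreasing density. Define $x_0<x_1\le\infty$ by $S(x_0)=u+w$ and $S(x_1)=u$. Let $X'$ have density $\phi/w$ on $(x_0,x_1)$. Put
$$\xi=f'\in[0,1],\qquad a=R_f(x_0),\qquad r(x)=R_f(x)-a=\int_{x_0}^x(1-\xi).$$

Given $X'$, let $Z=r(X')$ with probability $1-\xi(X')$. Otherwise let $Z$ be uniform on $[0,r(X')]$. By a change of variables, the first alternative contributes the decreasing density $\phi(r^{-1}(y))/w$ on $(0,r(x_1))$. The second contributes a mixture of uniform laws on intervals starting at zero, possibly degenerate. Thus $Z$ has a concave distribution function on $[0,\infty)$, and $Z\le r(X')$. So $Z$ is admitted in the definition of $\underline{\mathrm{RVaR}}_{u,w}(R_f(X))$. By Fubini's theorem,
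$$w\,\mathbb EZ=\int_{x_0}^{x_1}(S-u)\,dx-\int_{x_0}^{x_1}\Big(S-u+\tfrac12r\phi\Big)\xi\,dx.\tag{14}$$

Now move the cover down towards $x_0$ at constant price. Define $z=z(x)\le x$ by
$$\int_{x_0}^{z}g(S(t))\,dt=\int_{x_0}^xg(S(t))\,\xi(t)\,dt.$$
The function $z$ is locally Lipschitz. With $\kappa=g(S(x))/g(S(z))\le1$, we have $z'=\kappa\xi\le\xi$ almost everywhere. Therefore $r(x)\le x-z$.

Put $\tau=S(x)/S(z)$. Log-convexity gives $(x-z)\phi(x)\le S(x)\log(1/\tau)$, and (B) gives $\kappa\ge\sqrt\tau$. Using $1+\log t\le t$ at $t=\tau^{-1/2}$, we obtain
$$S(x)+\tfrac12r(x)\phi(x)\le S(z)\,\tau\big(1+\log\tau^{-1/2}\big)\le S(z)\sqrt\tau\le\kappa S(z).$$
Since also $-u\le-\kappa u$, the last integrand in (14) is at most $(S(z)-u)z'$. With $b=z(x_1)\in[x_0,x_1]$, it follows that
$$w\,\mathbb EZ\ge\int_b^{x_1}(S-u)\,dx=w\,\mathbb E(X'-b)_+.$$
On $(x_0,x_1)$ the retention of $l_{a,b}$ is $a+(x-b)_+$. This proves the second inequality in (13).

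For the first, note that $\int_0^{x_0}\xi=x_0-a$ and that $g(S)$ is decreasing. Hence
$$\pi(l_{a,b}(X))=\int_a^{x_0}g(S)\,dx+\int_{x_0}^{x_1}g(S)\xi\,dx\le\int_0^\infty g(S)\xi\,dx=\pi(f(X)).$$

Let $V$ denote the right side of (6). By (5), $v(\alpha)\le v_1(\alpha)\le V$. Under (A), Proposition 1 applies to every $\mathbf f\in\mathcal D^n(P)$. Together with (13), it gives $V\le v(\alpha)$.

Finally, $\int_a^bg_i(S_i)$ is lower semicontinuous in $(a,b)$ by Fatou's lemma. The affordable layer parameters thus form a compact subset of $[0,\infty]^{2n}$. By Lemma 1 the objective is lower semicontinuous on it, so the minimum is attained. ∎

### 8.3 Proof in Section 5

**Proof of Theorem 4.** By Lemma 1, problem (2) has a solution. By (1), it suffices to prove the following: for every $\mathbf f$ and $s$, some programme $\mathbf f^*$ of the form (7) has the same total premium and satisfies $\Phi(\mathbf f^*,s)\le\Phi(\mathbf f,s)$.

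In Steps 1 and 2 we assume that each density is positive on $[0,\infty)$ and has a $C$-Lipschitz logarithm.

*Step 1: segments of attainable retained distributions.* Consider one line with density $\phi$. The function $J(u)=\phi(S^{-1}(u))$ has derivative $-(\phi'/\phi)(S^{-1}(u))$ almost everywhere. It is therefore concave, a standard form of log-concavity (Bobkov, 1996). It is also $C$-Lipschitz, with $J(u)\le Cu$.

Fix $\delta>0$. For $|\tau|$ small, uniformly in $x\ge\delta$, we can define $D(x,\tau)$ by
$$S(x+D(x,\tau))=S(x)-\tau\phi(x).$$
With $u=S(x)$ and $|\tau|\le1/(2C)$, we have almost everywhere
$$0\le\partial_\tau D=\frac{J(u)}{J(u-\tau J(u))}\le2,\qquad1+\partial_xD=\frac{J(u)-\tau J(u)J'(u)}{J(u-\tau J(u))}\ge1.$$
The last inequality is the tangent inequality for the concave function $J$. Since $D$ is locally Lipschitz, it is increasing in $x$ and 2-Lipschitz in $\tau$.

Let $h=h_f$. Let $\zeta$ be Lipschitz with compact support in $(\delta,\infty)$, and put $\zeta(\infty)=0$. Define
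$$h_\tau(y)=h(y)+D\big(y+h(y),\,\tau\zeta(h(y))\big),$$
where the last term is zero if $\zeta(h(y))=0$. For $y<y'$ with $h(y')<\infty$, the two properties of $D$ give
$$h_\tau(y')-h_\tau(y)\ge\big(1-2|\tau|\operatorname{Lip}\zeta\big)\big(h(y')-h(y)\big).$$
For small $\tau$ of either sign, $h_\tau$ is thus increasing. It is also non-negative and right-continuous, so it defines a contract. By (3), its retained survival function is
$$G_\tau(y)=G_0(y)-\tau\,\zeta(h(y))\,\phi(y+h(y)),\tag{15}$$
which is affine in $\tau$.

*Step 2: an extreme minimizer.* Consider the programmes with the given total premium. By Lemma 1, those that minimize $\Phi(\cdot,s)$ form a non-empty compact set. Choose $\mathbf f^*$ in this set to maximize
$$Q=\sum_i\int_0^\infty G_i(y)^2\,dy,$$
where $G_i$ is the retained survival function of line $i$. The maximum exists because $\int G_i^2$ is the expected minimum of two independent copies of the retention, and so is continuous in the contract.

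Call $(i,c)$ *free* if $0<c<\infty$ and $h_{f_i^*}$ takes the value $c$. Suppose that there are two distinct free pairs. For each, take a non-negative $\zeta$ that is positive at $c$, with disjoint supports if the two pairs belong to the same line. By right-continuity of $h$, each perturbation (15) changes the premium at a non-zero rate. Some combination of the two, with non-zero coefficients, therefore leaves the total premium unchanged.

This gives programmes $\mathbf f^+$ and $\mathbf f^-$ with the same total premium. Their vectors of retained distributions are different and average to that of $\mathbf f^*$. Mixing couplings shows that
$$\Phi(\mathbf f^*,s)\ge\tfrac12\Phi(\mathbf f^+,s)+\tfrac12\Phi(\mathbf f^-,s).$$
Hence both are minimizers. By strict convexity one of them has a larger value of $Q$, a contradiction.

There is thus at most one free pair. All but one of the functions $h_{f_i^*}$ take values in $\{0,\infty\}$, and the remaining one takes values in $\{0,c,\infty\}$. This is the form (7).

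*Step 3: general densities.* An integrable log-concave density satisfies $\phi(x)\le Ae^{-Bx}$ for some $A,B>0$. For $m\ge B$, put
$$\phi^{(m)}(x)=\sup_{z>0}\phi(z)e^{-m|x-z|}.$$
This function is positive and log-concave, has an $m$-Lipschitz logarithm, and is at most $Ae^{-Bx}$. It converges to $\phi$ almost everywhere. After rescaling it to the mass of $\phi$, we get $\int(1+x)|\phi^{(m)}-\phi|\,dx\to0$.

The premiums then converge uniformly over $\mathcal D^n$. So does $\Phi(\cdot,s)$, since it changes by at most the sum of the total variation distances between the marginals. Apply Step 2 to $\mathbf f$ in each approximating model. Programmes of the form (7) form a compact set, and by Lemma 1 any limit point has the required properties. ∎

### 8.4 Proof in Section 6

**Proof of Proposition 2.** We measure probabilities in units of $q$ and write $C_i=\pi_i/(2q)$. The budget becomes
$$\sum_iC_i\le\frac{5d}4+\frac\varepsilon5=1.27d.$$
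Since $\sum_i\mathbb P(X_i>0)\le1$, any grouping of positive retentions from distinct lines extends to a coupling. For the same reason, $\Phi/q$ and $W_\alpha$ do not depend on $q$. The set of affordable programmes does not depend on $q$ either.

Take $f_i=l_{1,\infty}$ for $i\le5$ and $f_6=l_{0,\eta}+l_{1+\eta,\infty}$. Then $C_i=d/4$ for $i\le5$ and $C_6=\varepsilon(1/8+3\eta/2)=\varepsilon/5$, so this programme is affordable. Every retention is at most 1, so a total above 1 needs two positive retentions. Hence
$$\Phi(\mathbf f,1)\le\tfrac q2\big(5(1+d)+\tfrac32\varepsilon\big)=1-\alpha,$$
and $v(\alpha)\le1+P$.

Now let $\mathbf l$ be an affordable single-layer programme. We show that $\Phi(\mathbf l,1)>1-\alpha$.

*Lines 1 to 5.* Let the layer be $[a_i,a_i+w_i]\subset[0,1+d]$. The retention has unit density on $(0,1+d-w_i)$ and an atom $w_i$ at $a_i$. Moreover,
$$C_i\ge\frac{w_i(1+d-a_i)}{4d}\ge\frac{w_i^2}{4d}.$$
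In particular $w_i\le2.26d$. Call the line *high* if $a_i>1-\eta/4$, and *low* otherwise. A low line has $C_i\ge12.5w_i$, so the $w_i$ of the low lines sum to at most $0.11d$. Put $m_i=w_i$ for high lines and $m_i=0$ for low lines. In both cases,
$$C_i-w_i+m_i/2\ge-d/4.\tag{16}$$

*Line 6.* Let $m_6$ and $t_6$ be the masses of its retention in $[\eta/4,1]$ and $(1,\infty)$. We claim that
$$m_6/2+t_6+C_6\ge\varepsilon(1-\eta/2).\tag{17}$$
Let the layer be $[a,a+w]\subset[0,3/2]$. If $a\ge\eta/4$, then $m_6+t_6=\varepsilon(9/4-\eta/4)$, which suffices. If $a<\eta/4$, put $\ell=3/2-w$. Counting only the uniform part of the density, the left side of (17) is at least
$$\tfrac\varepsilon2\big(\ell+(\ell-1)_++\tfrac94-\ell^2\big)-\tfrac{\varepsilon\eta}2.$$
The bracket is concave on $[0,1]$ and on $[1,3/2]$. Its values at $0$, $1$ and $3/2$ are $9/4$, $9/4$ and $2$. This proves (17).

*The coupling.* First use the continuous parts of lines 1 to 5. Values above 1 are used alone. On $(0,1)$, pair half of the density of each line with half of that of the next line, cyclically. Match $y$ with $1+\sigma-y$, where $\sigma>0$ is arbitrarily small, and discard pairs that need a value outside the support. As $\sigma\downarrow0$, this gives totals above 1 with mass at least $5/2+\sum_{i\le5}(d-w_i)$.

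Next pair the masses $m_1,\dots,m_6$ across distinct lines. Every such pair has total above 1. There are two cases.

If no $m_i$ exceeds half of their sum, all of this mass can be paired: lay the masses around a circle and match antipodal points. Using also $t_6$, together with (16), (17) and the budget, we get
$$\frac{\Phi(\mathbf l,1)}q\ge\frac52+\frac{15d}4+\varepsilon\Big(1-\frac\eta2\Big)-\sum_iC_i\ge\frac52+\frac{5d}2+0.775\,\varepsilon>\frac{1-\alpha}q.$$

Otherwise, pair all the other masses with the largest one. The pairs have mass at least $\sum_{i\le5}m_i-\max_{i\le5}m_i$. Therefore
$$\frac{\Phi(\mathbf l,1)}q\ge\frac52+5d-2.26d-0.11d>\frac52+2.575d=\frac{1-\alpha}q.$$

Thus $W_\alpha(\mathbf l)>1$ for every affordable single-layer programme. By Lemma 1, the minimum over these programmes is $1+\kappa$ for some $\kappa>0$, and $\kappa$ does not depend on $q$. For small $q$ we have $P<\kappa$, and then $v(\alpha)\le1+P<v_1(\alpha)$. By (5), the right side of (6) is at least $v_1(\alpha)$, so (6) fails. ∎
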